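# WHEN MEAN PATH LENGTH IS LOCAL: A SHARP THRESHOLD ON LOCALLY SPARSE EXPANDERS, AND A SCORER THAT MATCHES SHORT-HORIZON SEARCH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Mean path length ⟨ℓ⟩ is usually treated as a global metric, one that a rewiring policy must measure because it cannot predict it. We determine when it is local for expanders of maximum degree at most Δ that are *locally sparse*, meaning that small vertex sets span barely more edges than vertices. Three results follow. (1) A threshold: if the non-backtracking growth rate g stays above √(Δ−1), then ⟨ℓ⟩ = (1+o(1)) log n / log g, and R rounds of message passing estimate g with error exponentially small in R. No randomness is assumed. Below the threshold, locality fails. (2) Robustness: from a random warm start, every selection from O(n) uniformly proposed edge swaps keeps the graph locally sparse. If the mean degree stays above 1+√(Δ−1), the formula therefore holds for all reachable expanders at once. (3) No ceiling at short horizons: if the degrees are also at least 3 and not asymptotically constant, a parameter-free local scorer recovers a 1−ε fraction of the gap between random rewiring and exhaustive search over δn steps, for small fixed δ. The scorer is the classical assortativity increment with degrees replaced by messages.

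## 1 INTRODUCTION

A learned rewiring policy is useful if it can choose edits without evaluating the objective. *The Amortization Ceiling* (Anonymous, 2027) tests this for five graph metrics under degree-preserving swaps. Its best learner recovers 23.5% of the gap between random rewiring and true-metric greedy. The proposed explanation is the *binding-locality criterion*, under which learning helps only when the change in the binding metric can be computed near the edit. The positive side of the criterion is established there only for assortativity. Mean path length is classed as global, and it is the binding constraint for 9 of the 15 real networks probed.

**The problem.** To apply the criterion one must know which metrics are local, and a metric's definition does not settle this. Distances in a random graph are predicted by a branching process. A graph produced by search has no such independence, and a vanishing fraction of its vertices might carry most shortest paths. We ask when local information still determines ⟨ℓ⟩, and whether search can exploit anything that local information misses.

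**The property that replaces independence.** We need only the following feature of random graphs.

**Definition 1 (Local sparsity).** *A sequence of graphs Gₙ on n → ∞ vertices is* locally sparse *if for every η > 0 there is β > 0 such that, for large n, every set U of at most βn vertices spans at most (1+η)|U| edges.*

**Contributions.**

1. **A locality theorem** (Theorem 1, Corollary 1). On bounded-degree locally sparse expanders with growth above √(Δ−1), local statistics determine ⟨ℓ⟩ to leading order.
2. **Validity under arbitrary search** (Theorem 2). From a random warm start, local sparsity survives every selection from linearly many uniform proposals.
3. **A scorer that matches short-horizon search** (Theorem 3). In this regime, with minimum degree at least 3, the effects of δn swaps are additive to first order in δ. A local rule is optimal to that order.
4. **Sharpness** (Theorem 4). Below the threshold, two locally sparse expander sequences can have the same local statistics and different ⟨ℓ⟩/log n.

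## 2 RELATED WORK

**Distances in random graphs.** Newman et al. (2001) predicted typical distance log n / log ν, where ν is the mean excess degree. Proofs for the configuration model and for inhomogeneous random graphs (van der Hofstad et al., 2005; Bollobás et al., 2007; van der Hofstad, 2021) use the randomness of unexplored edges. Deterministic results use sharp spectral information: the Ramanujan property (Lubetzky & Peres, 2016), or strong convergence of Schreier graphs (Bordenave, 2025). Theorem 1 needs only some positive spectral gap, and it allows irregular, adversarially correlated graphs.

**Locality and growth.** Percolation thresholds are local on expanders (Benjamini et al., 2011). The closest precedent for our threshold concerns infinite trees. Abért et al. (2023) prove that a unimodular tree of maximum degree Δ has a growth rate once its upper growth exceeds √(Δ−1), whereas in general a growth rate need not exist (Timár, 2014). Our question is whether growth at bounded radius persists to radius of order log n in a finite graph with cycles.

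**Non-backtracking methods.** We use the Ihara–Bass reduction (Bass, 1992), whose matrix is also called the Bethe Hessian (Saade et al., 2014), and the maximal-entropy chain of Parry (1964). Counting walks through a stationary chain follows Alon et al. (2002). Bounding a quadratic form by orienting edges follows Hayes (2006). The non-backtracking eigenvector is a known centrality (Martin et al., 2014) and has been used to estimate eigenvalue changes under vertex removal (Torres et al., 2021). We add the link to true distances, uniformly over exponentially many edit sequences.

## 3 PROBLEM SETUP

**Graphs.** Graphs are simple, with degrees in [1, Δ] for a fixed Δ ≥ 3. Put q = Δ−1 and let d̄ be the mean degree. A sequence consists of *expanders* if its normalized-Laplacian gap λ₂ is at least a fixed γ > 0.

**Messages.** A half-edge i has a vertex v(i) and a partner Mi. We also write M for the permutation matrix of this pairing. The non-backtracking operator is

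$$(Bf)(i)=\sum_{j\ne i,\ v(j)=v(i)} f(Mj).$$

Its spectral radius g is the *growth rate*. If d̄ > 2, then g ≥ d̄−1 (Lemma 1). Define

$$w_R=(I+B)^R\mathbf 1,\qquad g_R=\frac{\langle \mathbf 1,w_{R+1}\rangle}{\langle \mathbf 1,w_R\rangle}-1 .$$

The message w_R(i) depends only on the R-neighborhood of v(i). In particular w₁(i) is the degree of v(i), and g₀ is the mean excess degree.

**Proposals.** A *proposal* is a pair (i, j) of independent uniform half-edges. Different proposals are independent of one another and of the warm start. Applying a proposal conjugates M by the transposition (i j). If i, Mi, j, Mj lie at a, b, c, d, this is the swap (a,b),(c,d) → (a,d),(c,b). For a function f on half-edges, we write f_a, f_b, f_c, f_d for its values at these four *ports*. A simple graph is *reachable* if it results from applying some subsequence of the proposals, in order.

**Warm starts.** A random graph G with a given degree sequence is *spread* if, for some constant C₀,

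$$\Pr(F\subseteq G)\le (C_0/n)^{|F|}\quad\text{for every set }F\text{ of at most }n/C_0\text{ vertex pairs}.$$

The uniform graph with given bounded degrees is spread, because the bound holds in the pairing model, which is simple with probability bounded below. If its degrees are at least 3, it is also an expander with high probability (w.h.p.) (Benjamini et al., 2014).

## 4 WHERE MEAN PATH LENGTH IS LOCAL

**Theorem 1 (A local formula).** *Let Gₙ be locally sparse expanders of maximum degree at most Δ, with liminf g(Gₙ) > √(Δ−1). Then*

$$\langle\ell\rangle=(1+o(1))\,\frac{\log n}{\log g},\qquad\text{equivalently}\qquad n^{1/\langle\ell\rangle}=g+o(1).$$

*Moreover there are c, C > 0 such that |g_R − g| ≤ Ce^{−cR} for all R and all large n.*

The proof is in Appendices A and B. Local sparsity prevents an eigenvector with eigenvalue above √q from living on a small set. Expansion then isolates the eigenvalue g, so the messages converge. It remains to show that many walks give many *distinct endpoints*. A small ball is almost a forest, and a typical walk in it almost always moves from parent to child. Such a walk is nearly determined by its endpoint.

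Call two sequences *locally equivalent* if, for each R, their distributions of R-neighborhoods differ by o(1) in total variation.

**Corollary 1 (Locality).** *Consider two locally equivalent sequences of locally sparse expanders of maximum degree at most Δ. If one has liminf g > √(Δ−1), then so does the other, and their values of ⟨ℓ⟩/log n differ by o(1).*

## 5 SEARCH PRESERVES LOCAL SPARSITY

**Theorem 2 (All reachable expanders at once).** *Take a spread warm start of maximum degree at most Δ, and O(n) proposals. W.h.p. all reachable graphs are locally sparse, with a common function β(η). If liminf d̄ > 1+√(Δ−1), then for each γ > 0, w.h.p., every reachable graph with λ₂ ≥ γ satisfies*

$$\big|\,n^{1/\langle\ell\rangle}-g_R\,\big|\le Ce^{-cR}+o(1)\qquad\text{for all }R.$$

The selection may use unlimited computation and may see all proposals in advance. For any such state, sampling a bounded number of bounded neighborhoods estimates ⟨ℓ⟩ within a factor 1±ε, with any fixed confidence below one. The proof is in Appendix C.

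## 6 A LOCAL SCORER MATCHES SHORT-HORIZON SEARCH

Fix K ≥ 2. A *window* has T = ⌊δn⌋ steps, each offering K fresh proposals. A *selection* chooses one proposal per step. A choice that would violate simplicity leaves the graph unchanged. The *local policy* computes w = w_R on the current graph and chooses a proposal maximizing

$$(w_a-w_c)(w_d-w_b).\tag{1}$$

At R = 1 this is the numerator of the assortativity increment (Anonymous, 2027, Lemma 1). Write ℓ_loc for the policy's final mean path length, ℓ_rand for that of uniformly random choices, and ℓ_opt for the minimum over all K^T selections.

**Theorem 3 (No ceiling over a short window).** *Take a spread warm start with degrees in [3, Δ] and liminf d̄ > 1+√(Δ−1). Start the window at a graph G reached from it using O(n) earlier proposals, possibly none, and chosen independently of the window's proposals. Suppose λ₂(G) ≥ γ w.h.p. Let χ be the nonnegative eigenvector of B(G) for g, and for a proposal s with ports taken in G put*

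$$\sigma(s)=\frac{2(\chi_a-\chi_c)(\chi_d-\chi_b)}{\langle\chi,M\chi\rangle}.$$

*For every ε > 0 there are R and δ₀ > 0 such that, for each fixed δ ∈ (0, δ₀], the following hold w.h.p.*

*(i) For every selection, the final graph G′ satisfies*

$$\Big|\frac{\log n}{\langle\ell\rangle(G')}-\frac{\log n}{\langle\ell\rangle(G)}-\sum_{s\ \mathrm{selected}}\sigma(s)\Big|\le\varepsilon\delta .$$

*(ii) ℓ_loc ≤ ℓ_opt + εδ log n.*

*(iii) If the degree variance is bounded away from zero, then ℓ_rand − ℓ_opt ≥ cδ log n, with c > 0 independent of δ, and*

$$\frac{\ell_{\rm rand}-\ell_{\rm loc}}{\ell_{\rm rand}-\ell_{\rm opt}}\ge1-\varepsilon .$$

*The symmetric statements hold for increasing ⟨ℓ⟩ by minimizing (1).*

True-metric greedy and beam search over these proposals are particular selections, so the theorem covers both. The proof (Appendix D) rests on an exact identity for the change in g. The influence of other swaps at distance greater than ρ is damped by a factor of about (√q/g)^ρ, so the same threshold appears again.

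## 7 THE THRESHOLD IS SHARP

**Theorem 4 (An invisible shortcut).** *Let Gₙ be locally sparse expanders with maximum degree at most Δ−1 and girth tending to infinity. Adding o(n) vertices gives a locally equivalent sequence of locally sparse expanders, of maximum degree at most Δ, with*

$$\langle\ell\rangle\le(1+o(1))\,\frac{\log n}{\log\sqrt{\Delta-1}}.$$

For example, take random d-regular graphs with 3 ≤ d < Δ, conditioned on sufficiently slowly growing girth. If d−1 > √(Δ−1), Corollary 1 fixes the leading term of ⟨ℓ⟩ for every locally equivalent sequence in our class. If d−1 < √(Δ−1), Theorem 4 lowers it by a constant factor. The proof is in Appendix E.

## 8 DISCUSSION

**Which constraints are amortizable?** A metric with a global definition can be local on every expander that search can reach. In the setting of Theorem 3(iii), a window can move ⟨ℓ⟩ by order δ log n, while clustering, assortativity and maximum modularity move by O(δ). This large global effect is steered almost optimally without computing any distance.

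**What should a learner see?** The useful features live on half-edges. For an edge on no short cycle, the message at a port describes what lies behind that port with the edge removed. The swap changes which ports are joined and leaves these descriptions intact.

## 9 LIMITATIONS

(1) Local sparsity forces vanishing clustering on connected graphs, so clustered Watts–Strogatz starts are excluded. The results do not contradict the five-metric experiments of Anonymous (2027). (2) Distances are determined up to o(log n). This resolves neither a single swap nor a fixed additive tolerance. (3) Theorem 2 covers every linear horizon, but Theorem 3 proves optimality only within a short window. (4) Degrees are bounded and proposals are uniform. The case g = √(Δ−1) is not treated.

## A THE GROWTH RATE IS LOCAL

**Notation.** A sequence is *admissible* if it satisfies the hypotheses of Theorem 1. Throughout, n is large. The constants c, C > 0 may change from line to line. In this appendix they depend only on Δ, γ, a lower bound for g−√q, and the function β. Norms are Euclidean or operator norms unless marked, and ‖f‖_U is the norm of f restricted to U.

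Let A and D be the adjacency and degree matrices, and set (Sf)(i) = f(v(i)). Then

$$S^\top S=D,\qquad S^\top MS=A,\qquad B=(SS^\top-I)M,\qquad B^\top=MBM.$$

Put H(z) = (z²−1)I − zA + D.

### A.1 Reduction to a symmetric matrix

**Lemma 1 (Ihara–Bass reduction; standard).** *If z² ≠ 1 and H(z) is invertible, then*

$$(z-B)^{-1}=\frac{(z-M)+(z-M)S\,H(z)^{-1}S^\top(zM-I)}{z^2-1}.\tag{2}$$

*If t > 1 and H(t) has a negative eigenvalue, then g > t. In particular g ≥ d̄−1 when d̄ > 2.*

*Proof.* Apply the Woodbury formula to z−B = (z+M) − S(SᵀM), using (z+M)⁻¹ = (z−M)/(z²−1). This gives (2).

H(t′) is positive definite for large t′. So if H(t) has a negative eigenvalue, then H(t′)f = 0 for some t′ > t and f ≠ 0. The nonzero vector (t′−M)Sf is then an eigenvector of B for t′. Finally, ⟨1, H(t)1⟩ = n(t−1)(t+1−d̄). □

From now on the sequence is admissible. Take a nonzero χ ≥ 0 with Bχ = gχ. Put φ = SᵀMχ/(g²−1) and H = H(g). The eigenvalue equation reads (g+M)χ = (g²−1)Sφ. Hence

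$$\chi=(g-M)S\varphi,\qquad H\varphi=0,\qquad 0\le\chi\le gS\varphi .$$

Scale so that ‖φ‖ = 1. Since Aφ = (g + (D−I)/g)φ,

$$\alpha:=\langle\varphi,(2g-A)\varphi\rangle\ge g-q/g\ge c,\qquad Z:=\langle\chi,M\chi\rangle=(g^2-1)\alpha\in[c,C].\tag{3}$$

Let P = I − H/(4Δ²). Since ‖H‖ ≤ 2Δ², this matrix is positive definite. It is also entrywise nonnegative and irreducible, and Pφ = φ. By Perron–Frobenius, ‖P‖ = 1. Thus H is positive semidefinite.

### A.2 Delocalization and a spectral gap

**Lemma 2 (Delocalization).** *For every vector f and vertex set U,*

$$\|f\|^2\le C\big(\langle f,Hf\rangle+\|f\|_1^2/n\big),\tag{4}$$

$$\|\varphi\|_U\le C(|U|/n)^c.\tag{5}$$

*Proof.* First let f be supported on a set of size at most β(η)n. Every subset of this set spans at most 1+η edges per vertex. By the fractional form of Hall's theorem, each edge ab inside the set can be split into nonnegative shares satisfying

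$$\theta_{ab}+\theta_{ba}=1,\qquad \sum_b\theta_{ab}\le1+\eta\ \text{ for every }a.\tag{6}$$

With s = √q, sum the inequalities

$$2f_af_b\le\theta_{ab}(sf_a^2+f_b^2/s)+\theta_{ba}(f_a^2/s+sf_b^2).$$

This gives ⟨f, Af⟩ ≤ Σ_a f_a² [(d_a−1)/s + s + ηs]. Therefore

$$\langle f,Hf\rangle\ge\sum_af_a^2\Big[(g-s)\Big(g-\frac{d_a-1}{s}\Big)-\eta gs\Big]\ge\big[(g-s)^2-\eta gs\big]\|f\|^2\ge c\|f\|^2\tag{7}$$

for a suitably small fixed η. Fix the corresponding β.

For general f, write f = f₁+f₂, where f₁ keeps the entries of modulus greater than ‖f‖₁/(βn). Then (7) applies to f₁, and ‖f₂‖² ≤ ‖f‖₁²/(βn). Since H is positive semidefinite, ⟨f₁,Hf₁⟩ ≤ 2⟨f,Hf⟩ + C‖f₂‖². This proves (4).

Now let f be supported on U, with |U|Δ^{k+1} ≤ βn. By (7), the compression of P to the k-neighborhood of U has norm at most 1−c. Thus

$$\langle f,\varphi\rangle=\langle P^kf,\varphi\rangle\le(1-c)^k\|f\|.$$

Taking the largest permitted k proves (5). If no k is permitted, (5) is trivial. □

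In particular ‖φ‖₁ ≥ c√n and max φ = o(1). Also nφ(a)² is uniformly integrable for a uniform vertex a.

**Lemma 3 (Overlap and gap).** *(a) For each κ > 0 there are k and κ′ > 0, independent of n, such that ⟨f, Pᵏh⟩ ≥ κ′ whenever f, h ≥ 0 have norm at most 1 and ℓ¹-norm at least κ√n. (b) On φ^⊥ we have H ⪰ cI.*

*Proof.* (a) Entrywise, P ≥ c(I + D^{−1/2}AD^{−1/2})/2. Expansion therefore gives

$$\langle f,P^kh\rangle\ge c^k\big(\kappa^2/\Delta-(1-\gamma/2)^k\big).$$

Choose k to make the bracket positive.

(b) Let f ⊥ φ be a unit eigenvector of H whose eigenvalue ϑ is smaller than a sufficiently small constant. By (4), ‖f‖₁ ≥ c√n. By (a), ⟨|f|, φ⟩ = ⟨|f|, Pᵏφ⟩ ≥ c. The positive and negative parts f₊, f₋ have equal inner products with φ, so both have norm at least c.

The off-diagonal entries of H are nonpositive, so ⟨f₊,Hf₊⟩ + ⟨f₋,Hf₋⟩ ≤ ϑ. Now (4) gives ‖f₊‖₁, ‖f₋‖₁ ≥ c√n. Applying (a) again, for some bounded k,

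$$c\le4\langle f_+,P^kf_-\rangle=\langle|f|,P^k|f|\rangle-\langle f,P^kf\rangle\le1-\Big(1-\frac{\vartheta}{4\Delta^2}\Big)^k\le k\vartheta .$$

Hence ϑ is bounded below. □

### A.3 Convergence of the messages

**Lemma 4 (Messages converge).** *For all k and R,*

$$\|B^k\|\le C(k+1)g^k,\qquad \Big\|\frac{(I+B)^R}{(1+g)^R}-\frac{\chi(M\chi)^\top}{Z}\Big\|\le Ce^{-cR}.$$

*Consequently |g_R − g| ≤ Ce^{−cR}, and a positive multiple ŵ_R of w_R satisfies ‖ŵ_R − χ‖ ≤ Ce^{−cR}.*

*Proof.* We have H(z) = H + (z−g)(2g−A) + (z−g)². For z near g, its block on φ^⊥ has a bounded inverse by Lemma 3. The Schur complement of that block is α(z−g) + O(|z−g|²).

By (2) and (3), there is a constant κ > 0 such that

$$\|(z-B)^{-1}\|\le C/|z-g|\qquad(0<|z-g|\le\kappa).$$

The pole at g is simple, with residue χ(Mχ)ᵀ/Z. In particular χ is unique up to scale.

For t > g we have Bᵏ ≤ t^{k+1}(t−B)⁻¹ entrywise. Taking t = g + κ/(k+1) gives the first bound.

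For 0 < κ′ < κ, the rest of the spectrum lies in

$$\Omega=\{|z|<g+\kappa'\}\setminus\{|z-g|\le\kappa\}.$$

The resolvent is bounded on ∂Ω, because nonnegativity of B gives ‖(z−B)⁻¹‖ ≤ ‖(|z|−B)⁻¹‖ on the outer arc. On ∂Ω we also have 2g Re z ≤ |z|² + g² − κ². Therefore

$$|1+z|^2\le(1+g)^2-\kappa^2/g+C\kappa'.$$

Fix κ′ small. Integrating (1+z)^R(z−B)⁻¹ around ∂Ω proves the second bound.

Finally, ⟨χ,1⟩ = (g−1)Σ_a d_aφ_a lies between c√n and C√n. Hence

$$\langle\mathbf 1,w_R\rangle=(1+g)^R\big(\langle\chi,\mathbf 1\rangle^2/Z+O(ne^{-cR})\big).$$

This gives the claim for g_R. For bounded R that claim is trivial, since g_R and g lie in [0, q]. For the last claim take ŵ_R = Z w_R / ((1+g)^R⟨χ,1⟩). □

## B FROM GROWTH TO DISTANCE

We use a standard consequence of Cheeger's inequality. In a bounded-degree expander, neighborhoods of a set grow geometrically up to size n/2, and then their complements shrink geometrically. So for every nonempty vertex set X,

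$$\frac1n\sum_a\operatorname{dist}(a,X)\le C\big(1+\log(n/|X|)\big).\tag{8}$$

**Proof of Theorem 1.** The estimate for g_R is in Lemma 4. Fix ε > 0.

*Lower bound.* The number of ordered pairs at distance k ≥ 1 is at most ⟨1, B^{k−1}1⟩ ≤ Cnkgᵏ. So only o(n²) pairs lie within distance (1−ε) log n / log g.

*The walk.* For the upper bound put k = ⌈(1+ε) log n / log g⌉. Let i₀, …, i_k be the Markov chain with initial law and transition probabilities

$$\pi(i)=\frac{\chi(i)\chi(Mi)}{Z},\qquad p(i,j)=\frac{B(i,j)\chi(j)}{g\chi(i)}.$$

It is stationary because BᵀMχ = gMχ. Step t moves from v(i_{t−1}) to v(i_t) without backtracking. A possible trajectory has probability χ(Mi₀)χ(i_k)/(Zgᵏ).

Call i *typical* if χ(i) and χ(Mi) both lie in [1/(L√n), L/√n]. At most Cn/L² half-edges have χ(i) > L/√n. By (5) and Cauchy–Schwarz, their π-mass is at most CL^{−c}. Those with χ(i) < 1/(L√n) have π-mass at most C/L. Since π is M-invariant, the atypical half-edges have mass at most some τ(L) that tends to 0 as L → ∞, uniformly in n.

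Choose ζ > 0 so small that

$$\sum_{j\le\zeta k}\binom kj\Delta^j\le n^{\varepsilon/2}.\tag{9}$$

Then choose L, an integer ρ, and η > 0, in that order, so that

$$\tau(L)\le\tfrac1{16},\qquad 2\tau(L)+L^2g^{-\rho}+(\rho+1)\eta\le\zeta/10 .$$

Call a vertex *slow* if its k-ball has at most β(η)n vertices. Let 𝓔 be the event that v(i₀) is slow. We show that Pr(𝓔) ≤ 1/2.

*Parent edges.* Fix i₀ with v(i₀) slow. Weight each edge of the k-ball by its expected number of traversals given i₀. The weights sum to k.

Dividing the shares (6) by 1+η gives a fractional matching between the edges and vertices of the ball. It covers each edge to extent 1/(1+η). The bipartite matching polytope is integral. So we can assign edges to endpoints, at most one edge to each vertex, leaving weight at most ηk unassigned. The assignment depends only on i₀.

Call a step *down* if its edge is assigned to the vertex it enters, *up* if its edge is assigned to the vertex it leaves, and *exceptional* otherwise. An up step cannot follow a down step, since that would backtrack. So each maximal run of up steps begins at step 1 or just after an exceptional step.

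*Most steps go down.* Given i₀, …, i_t, at most one continuation consists of ρ up steps. If i_t and the final half-edge of that continuation are typical, its conditional probability is at most L²g^{−ρ}. By stationarity,

$$\Pr(\mathcal E,\ \text{steps }t+1,\dots,t+\rho\text{ are up})\le2\tau(L)+L^2g^{-\rho}.$$

The length of a run is at most ρ plus the number of length-ρ intervals it contains. Let Y count the steps that are not down. Then

$$\mathbb E[Y\mathbf 1_{\mathcal E}]\le\eta k+\rho(\eta k+1)+k\big(2\tau(L)+L^2g^{-\rho}\big)\le\zeta k/8 .$$

Thus Pr(𝓔, Y > ζk) ≤ 1/8. The probability that i₀ or i_k is atypical is also at most 1/8.

*Counting the remaining walks.* Given i₀, a walk can be reconstructed backwards from its last vertex, the times of its non-down steps, and the edges used at those times. By (9), at most n^{1+ε/2} walks from i₀ have Y ≤ ζk. There are at most Δn choices of i₀. Each trajectory with typical ends has probability at most L²/(Zngᵏ). The total is at most

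$$CL^2n^{1+\varepsilon/2}g^{-k}=o(1).$$

Hence Pr(𝓔) ≤ 1/2.

*Conclusion.* The half-edges at non-slow vertices have π-mass at least 1/2. By (5), there are at least cn such vertices. Applying (8) to the k-ball of any one of them shows that its mean distance to all vertices is at most k + O(1). Applying (8) to the set of non-slow vertices then gives ⟨ℓ⟩ ≤ k + O(1). Since ε was arbitrary, the theorem follows. □

**Proof of Corollary 1.** For the admissible sequence, fix t with √q < t < liminf g. Then

$$\langle\varphi,H(t)\varphi\rangle=(t-g)\big(t-\langle\varphi,(D-I)\varphi\rangle/g\big)\le-c .$$

By Lemma 4, the local vector f = SᵀMw_R approximates a positive multiple of φ with relative error O(e^{−cR}). For a large fixed R, the quantity ⟨f, H(t)f⟩/n is therefore bounded above by a negative constant. It is an average of a bounded local function, so it is eventually negative for the other sequence too. By Lemma 1 that sequence is admissible. For each R, the two values of g_R differ by o(1). Apply Theorem 1 and let R → ∞. □

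## C LOCAL SPARSITY OF REACHABLE GRAPHS

**Proof of Theorem 2.** Let G be the warm start and N = O(n) the number of proposals. Constants may now depend on C₀ and on an upper bound for N/n. Form a multigraph Γ by adding to G a *link* v(i)v(j) for each proposal (i, j).

*The multigraph is sparse.* Let s ≤ y ≤ n/C₀. By spreadness and independence, a given set of s vertices spans at least y edges of Γ with probability at most

$$\sum_{y_1+y_2=y}\frac{(C_0s^2/n)^{y_1}}{y_1!}\,\frac{(N\Delta^2s^2/n^2)^{y_2}}{y_2!}\le\frac{(Cs^2/n)^y}{y!}\le(Cs/n)^y .$$

Take y = s + ⌈C₁s/log(n/s)⌉ with C₁ large, and multiply by the bound (en/s)ˢ on the number of sets. For s ≤ cn the result is at most 2^{−s}(s/n)^{1/4}, and these terms sum to o(1). So w.h.p.

$$\text{every set of }s\le cn\text{ vertices spans at most }s+\frac{C_1s}{\log(n/s)}\text{ edges of }\Gamma.\tag{10}$$

*Small sets have short histories.* Fix η > 0 and a set of u half-edges. Given a subsequence of proposals, trace this set backwards through their transpositions. Call a proposal of the subsequence *used* if it contains a currently traced half-edge.

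Suppose at least x proposals are used, and fix the times of the latest x. At each of these times the traced positions are determined by the proposals at the later ones. So each proposal hits a traced position with conditional probability at most 2u/n. The probability that some set and some subsequence use at least x proposals is therefore at most

$$\binom{\Delta n}{u}\binom Nx(2u/n)^x\le(e\Delta n/u)^u\,(Cu/x)^x .$$

Take x = ⌈ηu log(n/u)⌉. If u/n is below a sufficiently small constant depending on η, then Cu/x ≤ e^{−3/η}, and the bound is at most (u/n)ᵘ. These bounds sum to o(1). So w.h.p. every such set uses fewer than x proposals, under every subsequence.

*Comparing cycle spaces.* Let G′ be reachable. Let U induce a connected subgraph of G′ with m ≥ 1 edges, and trace its u = 2m half-edges. Each of these m edges corresponds to a walk in Γ with the same endpoints. The walk consists of used links and exactly one edge of G, and different edges of G′ correspond to different edges of G.

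The resulting linear map on oriented edge chains is injective and preserves boundaries. It embeds the cycle space of G′[U] in that of the union of the walks. This union is connected and has s ≤ m+x+1 vertices.

If |U|/n is sufficiently small, then s ≤ 2ηu log(n/u) ≤ cn and log(n/s) ≥ ½ log(n/u). Comparing dimensions and using (10),

$$m-|U|+1\le1+\frac{C_1s}{\log(n/s)}\le1+4C_1\eta u\le1+4C_1\Delta\eta|U| .$$

Summing over components and rescaling η proves local sparsity, with a common β.

Let η range over 1, 1/2, …, 1/jₙ, with jₙ → ∞ slowly enough that all these events hold together w.h.p. Under the mean-degree hypothesis, Lemma 1 shows that every sequence of reachable graphs with λ₂ ≥ γ chosen on these events is admissible, with common constants. Theorem 1 applies to every such sequence, and hence uniformly. □

## D THE RESPONSE TO A WINDOW OF SWAPS

**Proof of Theorem 3.** Primes denote quantities of the final graph G′ of an arbitrary selection. Constants may depend on K but not on δ or the selection. We let n → ∞ first and then δ → 0, so "o(δ)" refers to this order of limits.

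*Step 1: admissibility.* By Theorem 2, G and all G′ are w.h.p. locally sparse. Take η = 1/4. Since degrees are at least 3, a set U with |U| ≤ βn has at least |U|/2 boundary edges in G′. A set with βn < |U| ≤ n/2 has at least c|U| − 2T. So for small δ, all G′ are expanders with a common gap. Appendices A and B therefore apply to them, and

$$\frac{\log n}{\langle\ell\rangle(G')}=\log g'+o(1)\tag{11}$$

uniformly. The same holds for G.

For each fixed length, G has only o(n) cycles of that length. Indeed, local sparsity forbids connected subgraphs of bounded size with two cycles. So the distances between short cycles tend to infinity, and G is connected.

*Step 2: mass at the ports.* Condition on G. Let Π be the set of all ports of the window's proposals, taken in G. Then M′ = M outside Π.

For a proposal s, let μ(s) be the sum of (Sφ)² over its four ports. Then |σ(s)| ≤ Cμ(s). The μ(s) are independent. By Lemma 2, they are uniformly o(1), they have mean at most C/n, and nμ(s) is uniformly integrable.

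A sum of independent nonnegative terms that are uniformly o(1), with bounded total mean, is w.h.p. within o(1) of its mean, by Chebyshev's inequality. We use this repeatedly. First, it gives Σ_s μ(s) ≤ Cδ. Hence

$$\|S\varphi\|_\Pi+\|\chi\|_\Pi+\|(A'-A)\varphi\|\le C\sqrt\delta .\tag{12}$$

Fix an integer ρ. Call a proposal *isolated* if the (ρ+1)-neighborhoods in G of its two edges induce trees that are disjoint from each other and from the corresponding neighborhoods of all other proposals. Otherwise call it *crowded*.

A proposal is crowded with probability at most C_ρδ + o(1). Changing one proposal changes the number of isolated proposals by at most C_ρ. By the bounded-differences inequality, w.h.p. only O_ρ(δ²n) proposals are crowded.

Let 𝒞 consist of all proposals offered at a step that offers a crowded one. For any L,

$$\sum_{s\in\mathcal C}\mu(s)\le C_\rho L\delta^2+\sum_s\mu(s)\mathbf 1_{\{\mu(s)>L/n\}}.$$

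By uniform integrability, the last sum is w.h.p. an arbitrarily small multiple of δ when L is large. Thus, for fixed ρ,

$$\sum_{s\in\mathcal C}\mu(s)=o(\delta).\tag{13}$$

*Step 3: the eigenvector moves little.* Subtracting ⟨φ′, Hφ⟩ = 0 from ⟨φ′, H′φ⟩ = 0 gives

$$(g'-g)\,\big\langle\varphi',\big(g'-(D-I)/g\big)\varphi\big\rangle=g'\,\langle\varphi',(A'-A)\varphi\rangle .$$

We have g′ − q/g ≥ c. Also ⟨φ′,φ⟩ = ⟨φ′,Pᵏφ⟩ ≥ c by Lemma 3(a). So (12) gives |g′−g| ≤ C√δ, and then ‖H′φ‖ ≤ C√δ.

Lemma 3(b) for G′ now gives ‖φ′−φ‖ ≤ C√δ. Using χ = (g−M)Sφ, its analogue for G′, and (12), we obtain

$$\|\chi'-\chi\|\le C\sqrt\delta .\tag{14}$$

*Step 4: it moves much less at isolated ports.* Let Π₀ be the set of ports of isolated proposals, and put Π₁ = Π∖Π₀. Both sets are invariant under M and M′.

For i ∈ Π₀, the rows of B^ρ and (B′)^ρ at i agree. These rows have entries in {0,1}, at most q^ρ ones each, and pairwise disjoint supports. On Π₀ we therefore have

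$$\chi'-\chi=(g')^{-\rho}B^\rho(\chi'-\chi)+\big((g/g')^\rho-1\big)\chi .$$

With (12) and (14), this gives

$$\|\chi'-\chi\|_{\Pi_0}\le C(\sqrt q/g')^\rho\sqrt\delta+C_\rho\delta\le Ce^{-c\rho}\sqrt\delta+C_\rho\delta.\tag{15}$$

*Step 5: proof of (i).* Evaluate ⟨M′χ′, (SSᵀ−I)Mχ⟩ using each of the two eigenvalue equations. This gives g⟨χ′,M′χ⟩ = g′⟨χ′,Mχ⟩, that is,

$$(g'/g-1)\,\langle\chi',M\chi\rangle=\langle\chi',(M'-M)\chi\rangle .\tag{16}$$

By (14), ⟨χ′,Mχ⟩ = Z + O(√δ). On the right side, Π₁ contributes at most 2‖χ′‖_Π‖χ‖_{Π₁}, which is o(δ) by (12)–(14). On Π₀, replacing χ′ by χ costs at most Ce^{−cρ}δ + o(δ), by (15).

A selected isolated proposal is always a valid swap. Its contribution to ⟨χ, (M′−M)χ⟩ is

$$2(\chi_a\chi_d+\chi_c\chi_b-\chi_a\chi_b-\chi_c\chi_d)=Z\sigma(s).$$

An unselected isolated proposal contributes zero. Using (13) and Σ_s|σ(s)| ≤ Cδ, we conclude that

$$\Big|\log g'-\log g-\sum_{s\ \mathrm{selected}}\sigma(s)\Big|\le Ce^{-c\rho}\delta+o(\delta).$$

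The events used above do not depend on the selection. Choose ρ large and then δ small, and apply (11).

*Step 6: proof of (ii).* Define σ_R by replacing χ with ŵ_R in the numerator of σ. Each port of a proposal is a uniform half-edge. So Lemma 4 and Cauchy–Schwarz give 𝔼|σ_R−σ| ≤ Ce^{−cR}/n. For fixed R these terms are uniformly o(1), so w.h.p.

$$\sum_s|\sigma_R(s)-\sigma(s)|\le Ce^{-cR}\delta .$$

Take ρ ≥ R. At a step whose proposals are all isolated, the ports and their messages in the current graph are the same as in G. The local policy therefore maximizes σ_R at that step. By (13), the remaining steps contribute o(δ).

So the policy's total of σ is within Ce^{−cR}δ + o(δ) of the largest total over all selections. Now apply (i) with a smaller error. The values of log n/⟨ℓ⟩ lie between two positive constants, so (ii) follows for large R and small δ.

*Step 7: proof of (iii).* Let σ₁, …, σ_K be the scores offered at one step. The best total exceeds the total of random choices, w.h.p., by

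$$T\,\mathbb E\big[\max_j\sigma_j-\sigma_1\big]+o(1)\ \ge\ \tfrac T2\,\mathbb E|\sigma_1-\sigma_2|-o(1).$$

We claim that n𝔼|σ₁−σ₂| is bounded below.

Otherwise, take an admissible sequence along which it tends to zero. Pass to a subsequence on which the law of √n(χ(i), χ(Mi)), for uniform i, converges. The limit law is invariant under exchanging its coordinates. For independent samples (X,Y) and (X′,Y′) from it, the product (X−X′)(Y′−Y) is almost surely constant.

By continuity, this product is constant on all pairs of points of the support. Taking equal points shows that the constant is zero. Taking (x,y) and (y,x) shows that the support lies on the diagonal. Taking two diagonal points shows that it is a single point (x,x).

Uniform integrability now gives ‖χ − x**1**/√n‖ → 0, and x > 0 because ‖χ‖² ≥ Z ≥ c. From Bχ = gχ we get ‖B**1** − g**1**‖ = o(√n). But (B**1**)(i) = d_{v(i)} − 1, so the degree variance tends to zero. This contradiction proves the claim.

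By (i), ℓ_rand − ℓ_opt ≥ cδ log n. Applying (ii) with error cε gives the stated ratio. Reversing signs gives the statements for increasing ⟨ℓ⟩. □

## E THE SHORTCUT CONSTRUCTION

**Proof of Theorem 4.** Choose integers ρ → ∞ with ρ = o(log n) and ρ smaller than the girth. A maximal set of vertices at pairwise distance greater than 2ρ has between n/Δ^{2ρ+1} and n/ρ elements. Take a subset X of size qʰ, with h as large as possible.

Attach a complete q-ary tree of depth h whose leaves are the vertices of X. This adds o(n) vertices and edges, and the maximum degree is at most Δ. The new sequence is therefore locally equivalent to the old one.

*Distances.* By (8), the mean distance to X is O(ρ). The tree has diameter 2h ≤ 2 log n / log q. Thus ⟨ℓ⟩ ≤ 2 log n / log q + o(log n).

*Local sparsity.* Let |U| ≤ β(η)n. Charge each tree edge inside U to its endpoint farther from the root. Each new vertex receives at most one charge. Now consider a component, of size s, of the subgraph of Gₙ induced by the old vertices of U.

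If s ≤ ρ, the component is a tree and contains at most one vertex of X. Its edges and charges total at most s.

If s > ρ, each of its vertices in X has at least ρ vertices of the component within distance ρ, and these sets are disjoint. Its edges and charges total at most (1+η+1/ρ)s.

Hence U spans at most (1+η+1/ρ)|U| edges, and the new sequence is locally sparse.

*Expansion.* Given a cut, choose the side U that contains u₀ ≤ n/2 old vertices, and let u₁ be its number of new vertices. Expansion of Gₙ gives at least cu₀ cut edges.

The new vertices of U induce a forest. All have degree at least 3, except possibly the root, which has degree at least 2. So at least u₁ edges leave this forest, and at most u₀ of them end in U. The cut therefore has at least max(cu₀, u₁−u₀) ≥ c′|U| edges. Cheeger's inequality gives a uniform spectral gap. □
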